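# Asymptotically Exact Bounds on the Lipschitz Constant of the Hessian of Deep Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Second-order Taylor verification of a smooth neural network needs a certified Lipschitz constant for the Hessian. Entesari and Fazlyab (2026) compute one by a layerwise recursion, and later work gives bounds that do not grow with the width. These bounds are not guaranteed to be close to the true constant. We give a cubic-time certificate that is valid for every network on every ball, including the whole space, and prove that it is nearly exact under a checkable condition on the derivatives at the center. For Gaussian networks with $H\ge2$ hidden layers, $N$ hidden neurons and proportional widths, it is within a factor $1+o(1)$ of the true constant at every radius $r=o(\sqrt N)$, and within a constant factor at all radii. On the same networks, the layerwise recursion is too large by a factor of order at least $N^{(H+1)/2}/(\sqrt{\log N}+r)$, and every global bound by at least $\sqrt N/(\sqrt{\log N}+r)$. Up to a vanishing enlargement of the ball, exactness survives adversarial weight changes of spectral norm $N^{-1/3}/\sqrt{\log N}$. The results extend to all higher derivatives.

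## 1 Introduction

A neural network inside a safety-critical system must be certified on all admissible inputs. For a scalar output $f$ and an input region $\mathcal X$, this amounts to bounding
$$\max_{x\in\mathcal X}f(x).$$
When $f$ is smooth, one can expand it at the center of $\mathcal X$ and bound the remainder. The HiTaB framework of Entesari and Fazlyab (2026) does this to second order. Its remainder is proportional to a Lipschitz constant of $\nabla^2f$, and its main theorem computes such a constant layer by layer.

That theorem loses accuracy in two ways. It sums absolute values of weights, which costs a factor of order $\sqrt N$ in each dense layer of width $N$. It also bounds a global constant, whereas the remainder involves only the constant on $\mathcal X$. Spectral-norm arguments remove the first loss but leave the second. In this work, we ask when the true constant on $\mathcal X$ can be certified.

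**Contributions.** Our main results are the following.

- **A local certificate for every network.** We bound the Lipschitz constant of the Hessian, and of each higher derivative, on a ball of any radius. The leading term is a maximum over single neurons, in place of a sum over paths (Theorem 2).
- **A matching lower bound.** Under a computable delocalization condition at the center, the certificate is attained, up to explicit errors, on a slightly larger ball (Theorem 3).
- **Exactness on Gaussian networks and their neighbors.** We find the leading term of the true constant for Gaussian networks and show that the certificate attains it (Theorem 4). All global bounds are therefore loose by a polynomial factor on small balls (Proposition 5). The guarantee is stable under adversarial changes of the weights (Theorem 6).

### 1.1 Related Work

**Taylor Bounds for Smooth Networks.** Branch-and-bound verifiers have used models of order zero (Entesari et al., 2023), one (Sharifi and Fazlyab, 2024) and two (Entesari and Fazlyab, 2026; Wei et al., 2026). We keep the second-order model and improve the constant in its remainder.

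**Estimation of Smoothness Constants.** Singla and Feizi (2020) write the Hessian as a sum over neurons weighted by backpropagated sensitivities, and we start from the higher-order form of their identity. Sharifi and Fazlyab (2024) and Entesari et al. (2024) give local and anchored bounds on the second derivative. Wei et al. (2026) bound third derivatives of Lipschitz networks globally. Dick et al. (2026) obtain width-free global bounds of every order from Faà di Bruno's formula and spectral norms, and our numbers $Q_m$ below follow that device. Exactness on all networks is out of reach. The third derivative of a shallow network at a point can be any symmetric tensor, whose norm is NP-hard to compute (Hillar and Lim, 2013).

**Random Networks and Tensors.** Geuchen et al. (2023) and Dirksen et al. (2025) estimate Lipschitz constants of random ReLU networks. Dick et al. (2026) also prove high-probability upper bounds on mixed derivatives when the width exceeds the square of the input dimension. Bubeck et al. (2021) and Montanari and Wu (2022) study random networks near a fixed input.

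We borrow three further ideas. Liu et al. (2020) observed that the largest backpropagated sensitivity controls the Hessian in parameter space and is small near initialization. Ge and Ma (2015) certify that a sum of cubes of random unit vectors has norm $1+o(1)$. Our counterpart uses the duality step of the Halász–Montgomery inequality (Montgomery, 1971). Finally, the recursions of Section 4.2 are of the mean-field type of Poole et al. (2016). We know of no earlier certificate for the Hessian Lipschitz constant of deep networks that is proved to be asymptotically exact.

## 2 Background and Problem Statement

Unlabeled norms are Euclidean or spectral, and $\circ$ is the entrywise product. The network has $H$ hidden layers,
$$a^0=x\in\mathbb R^{N_0},\qquad z^I=W^Ia^{I-1}+b^I\in\mathbb R^{N_I},\qquad a^I=\sigma(z^I),$$
and $f$ is an affine function of $a^H$. Stacking the $N=N_1+\dots+N_H$ hidden neurons gives
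$$z=Ux+V\sigma(z)+b,\qquad f=w^\top\sigma(z)+\text{const}.$$
Here $U$ holds $W^1$, the block subdiagonal of $V$ holds $W^2,\dots,W^H$, and $w$ is supported on layer $H$. Sections 3 and 4.1 use only that $V$ is strictly block lower triangular. They therefore also cover skip connections and individual hidden neurons.

Fix $k\ge3$. We assume that $\sigma\in C^{k-1}$ and that $\sigma^{(m-1)}$ has a finite least Lipschitz constant $s_m$ for $1\le m\le k$. For an interval $\mathcal J$, let $\Sigma(\mathcal J)\le s_k$ be the least Lipschitz constant of $\sigma^{(k-1)}$ on $\mathcal J$. For $r\in(0,\infty]$, our goal is to bound
$$L_k^*(r):=\text{the least Lipschitz constant of }D^{k-1}f\text{ on }\mathcal B(x_c,r)=\{x:\|x-x_c\|\le r\},$$
where tensors carry the multilinear operator norm. The Hessian is the case $k=3$.

For $k=3$, these are the assumptions of Entesari and Fazlyab (2026). With their layer constants substituted, their theorem gives the global constants
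$$
\begin{aligned}
L_{\nabla^2a_j^I}={}&s_3\|W^I_{j,:}\|^3L_{a^{I-1}}^3+2s_2\|W^I_{j,:}\|^2L_{a^{I-1}}L_{Da^{I-1}}\\
&+\sum_i|W^I_{ji}|\Big(s_2\|W^I_{j,:}\|L_{a^{I-1}}L_{Da_i^{I-1}}+s_1L_{\nabla^2a_i^{I-1}}\Big),
\end{aligned}\tag{1}
$$
where $L_F$ denotes a Lipschitz constant of $F$. We write $L_{\rm HiTaB}$ for the resulting bound for $f$, with or without their merging of the last two layers.

## 3 Efficient Estimation of the Local Lipschitz Constant of the Hessian

In this section, we evaluate derivatives exactly at the center, bound their variation over the ball, and assemble the certificate.

### 3.1 Information at the Center

Let $S(x)=\mathrm{Diag}(\sigma'(z(x)))$ and define
$$G(x)=(I-VS(x))^{-1}U,\quad T(x)=(I-VS(x))^{-1}V,\quad \lambda(x)=(I-V^\top S(x))^{-1}w.$$
The $i$th row of $G(x)$ is the transpose of $g_i(x)=\nabla z_i(x)$. The $i$th column $t_i(x)$ of $T(x)$ and the number $\lambda_i(x)$ are the sensitivities of $z$ and $f$ to the output of neuron $i$. The Neumann series of these inverses stop after $H$ terms. With $\Gamma=\sum_{m=0}^{H-1}(s_1\|V\|)^m$, we thus have
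$$\|G(x)\|\le\bar G:=\Gamma\|U\|,\qquad\|T(x)\|\le\bar T:=\Gamma\|V\|,\qquad\|\lambda(x)\|\le\bar\lambda:=\Gamma\|w\|.$$
From now on, an omitted argument means $x=x_c$. We also set
$$\phi_i=\sigma''(z)\circ\lambda\circ t_i,\qquad h_i=G^\top\phi_i,\qquad \nu_i=T^\top\phi_i.$$
The vector $h_i$ is the gradient of $\lambda_i$ at $x_c$, by (7) below.

### 3.2 Variation over the Ball

Within the ball, at most $(\bar Gr)^2$ pre-activations can move by $1$ or more. We exploit this through the seminorm
$$[v]:=\max\{\|v\circ\theta\|:\ \|\theta\|_\infty\le1,\ \|\theta\|\le\bar Gr\},$$
with $[v]=\|v\|$ for $r=\infty$. It is computed by sorting the entries of $v$. With $s=2\max(s_1,s_2,s_3)$, define
$$
\begin{aligned}
\eta&=s\bar G\max_i[T_{i,:}],\qquad\tau=s\bar T\max_i[t_i],\qquad\ell=s[\lambda],\\
\mu&=\max_{i\ne j}|g_i^\top g_j|+2\bar G\eta,\\
\kappa&=\max_i\big(\|\lambda\circ t_i\|+\bar T\ell\|t_i\|_\infty\big)+(\|\lambda\|_\infty+\bar T\ell)\tau,\\
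E&=s\bar Gr\max_i\big([\nu_i]+[\lambda\circ t_i]\big)+\tau\ell.
\end{aligned}
$$

**Proposition 1.** *Let $x=x_c+\delta\in\mathcal B(x_c,r)$. For all $i$ and all $j\neq i$,*
$$\|g_i(x)-g_i\|\le\eta,\qquad|g_i(x)^\top g_j(x)|\le\mu,\qquad\|\lambda(x)\circ t_i(x)\|\le\kappa.$$
*If $r<\infty$, then also*
$$|z_i(x)-z_i-g_i^\top\delta|\le\eta r,\qquad|\lambda_i(x)-\lambda_i-h_i^\top\delta|\le E.$$

Appendix A.1 contains the proof.

### 3.3 The Certificate

Proposition 1 reduces each neuron to a problem in the plane spanned by $g_i$ and $h_i$. Divide $[-r\|g_i\|,r\|g_i\|]$ into $N$ equal closed intervals $\mathcal J$, and put
$$p_i=\max_{\mathcal J}\ \Sigma\big(z_i+\mathcal J+[-\eta r,\eta r]\big)\cdot\min\Big\{\bar\lambda,\ E+\max_{\|\delta\|\le r,\ g_i^\top\delta\in\mathcal J}|\lambda_i+h_i^\top\delta|\Big\}.\tag{2}$$
The inner maximum is over a disc cut by a strip and has a closed form. For $r=\infty$, put $p_i=s_k\bar\lambda$.

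To treat all orders together, let $\zeta_1=\bar G$ and, for $2\le m\le k$,
$$Q_m=\sum_{\pi}s_{|\pi|}\prod_{B\in\pi}\zeta_{|B|},\qquad\zeta_m=\bar TQ_m,$$
where $\pi$ runs over the partitions of $\{1,\dots,m\}$ with at least two blocks. Every term of $Q_k$ except $s_k\bar G^k$ contains a factor $\bar T$. Let $C_k$ be the sum of those terms, each with one factor $\bar T$ removed. For the Hessian, $C_3=3s_2^2\bar G^3$.

**Theorem 2.** *For every network, center $x_c$ and radius $r\in(0,\infty]$,*
$$L_k^*(r)\le\bar L_k(r):=\max_ip_i(\|g_i\|+\eta)^k+\sqrt\mu\,\bar G^{k-1}\max_ip_i+C_k\kappa.\tag{3}$$

The proof is in Appendix A.2. Given $\|U\|$ and $\|V\|$, evaluating (3) takes $O(N^2(N+N_0))$ arithmetic operations and $N^2$ evaluations of $\Sigma$. Since $[v]\le\|v\|$ and $p_i\le s_k\bar\lambda$, the certificate is bounded in terms of $H$, $k$, the $s_m$, $\|U\|$, $\|V\|$ and $\|w\|$, whatever the widths and the radius.

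## 4 Tightness of the Certificate

We now compare $\bar L_k$ with $L_k^*$. Throughout this section, $\sigma\in C^k$ and
$$\varepsilon:=r/\sqrt N.$$
When $N_0\asymp N$, the regime $\varepsilon\to0$ includes every input box whose side lengths tend to zero.

### 4.1 Delocalized Networks

Call the network **$K$-delocalized at $x_c$** if, for all $i$ and all $j\ne i$,
$$
\begin{gathered}
\|U\|,\ \|V\|,\ \|w\|,\ \|g_i\|^{-1}\le K,\qquad\|\nu_i\|_3\le KN^{-2/3},\\
\|\lambda\|_6,\ \|t_i\|_6,\ \|T_{i,:}\|_6,\ |g_i^\top g_j|\le KN^{-1/3}.
\end{gathered}
$$
For scale, a unit vector with $N$ equal entries has $\ell_6$ norm $N^{-1/3}$. The condition concerns only the center, and the least $K$ can be read off from the quantities of Section 3.1.

**Theorem 3.** *There are $c,C>0$, depending only on $K,H,k$ and $s_1,\dots,s_k$, with the following property. If the network is $K$-delocalized at $x_c$ and $\omega:=\varepsilon^{1/3}+N^{-1/6}\le c$, then*
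$$L_k^*(r)\le\bar L_k(r)\le(1+C\omega)\,L_k^*\big((1+C\omega)r\big)+C\big(N^{-1/2}+\varepsilon^{4/3}\big).$$

Appendix A.3 gives the proof. Products of layer norms, which can grow exponentially with the depth, enter only the error terms. The additive error is negligible for the networks considered next.

### 4.2 Gaussian Networks

Fix $H\ge2$, a non-affine $\sigma$, and constants $R>0$ and $\upsilon\ge0$. Let $N\to\infty$ with $N_I/N$ bounded above and away from zero for $0\le I\le H$. In a *Gaussian network*, all parameters are independent and centered normal. The variance is $1/N_{I-1}$ for entries of $W^I$, $1/N_H$ for output weights, and $\upsilon^2$ for biases. The center $x_c$ is deterministic with $\|x_c\|=R\sqrt{N_0}$. Constants may depend on these fixed data, and "with high probability" means with probability tending to one.

Let $Z_1\sim\mathcal N(0,R^2+\upsilon^2)$ and $Z_{I+1}\sim\mathcal N(0,\mathbb E\sigma(Z_I)^2+\upsilon^2)$. The numbers $\chi_I=\mathbb E\sigma'(Z_I)^2$ and $\psi_I=\mathbb E\sigma''(Z_I)^2$ are positive. So is $s_k$, since a non-affine Lipschitz function is not a polynomial. Define nonnegative $\alpha_I,\beta_I,\gamma_I$ by
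$$\alpha_I^2=\prod_{J>I}\chi_J,\qquad\gamma_I^2=\prod_{J<I}\chi_J,\qquad\beta_I^2=\sum_{J>I}\frac{\gamma_J^2\psi_J}{\chi_J},$$
with $J\in\{1,\dots,H\}$, and let
$$\Phi_k(r)=s_k\max_{1\le I\le H}\frac{\alpha_I\gamma_I^k}{\sqrt{N_I}}\Big(\sqrt{2\log N}+\beta_Ir\Big).$$

**Theorem 4.** *Gaussian networks have the following properties.*

*(i) For every sequence of radii $0<r=o(\sqrt N)$, both $L_k^*(r)/\Phi_k(r)$ and $\bar L_k(r)/\Phi_k(r)$ tend to $1$ in probability.*

*(ii) With high probability, for all $r\in(0,\infty]$, both $L_k^*(r)$ and $\bar L_k(r)$ are within constant factors of $\min\{1,(\sqrt{\log N}+r)/\sqrt N\}$.*

The proof occupies Appendix A.4. The theorem also measures the gain over earlier bounds.

**Proposition 5.** *For Gaussian networks, with high probability, every global Lipschitz constant of $\nabla^2f$ is at least a constant $c>0$. Moreover, $L_{\rm HiTaB}\ge cN^{H/2}$, whichever valid lower-order constants are supplied to (1).*

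This is proved in Appendix A.5. At a fixed radius, our certificate has order $\sqrt{\log N/N}$. It thus improves on (1) by a factor of order at least $N^{(H+1)/2}/\sqrt{\log N}$. It improves on the best possible global bound by a factor of order $\sqrt{N/\log N}$.

### 4.3 Perturbed Weights

Let $\rho=N^{-1/3}/\sqrt{\log N}$. A *neighbor* of a network is a network of the same architecture whose parameters satisfy
$$\|\tilde W^I-W^I\|\le\rho\ \text{ for all }I,\qquad\|\tilde w-w\|\le\rho,\qquad\|\tilde b-b\|\le\rho\sqrt N.$$
The change may depend arbitrarily on the original parameters and on $x_c$. For comparison, the fixed-radius parameter balls of the tangent-kernel regime (Liu et al., 2020) allow weight changes of order $N^{-1/2}$ in our scaling.

**Theorem 6.** *There are constants $K,c,C,\varepsilon_0>0$ such that, with high probability, every neighbor of a Gaussian network is $K$-delocalized at $x_c$ and satisfies the following. If $\varepsilon\le\varepsilon_0$, then*
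$$L_k^*(r)\le\bar L_k(r)\le(1+\omega')\,L_k^*\big((1+\omega')r\big),\qquad\omega'=C\Big(\varepsilon^{1/3}+\frac1{\sqrt{\log N}+r}\Big).$$
*If $\varepsilon_0\le\varepsilon\le\infty$, then $c\le L_k^*(r)\le\bar L_k(r)\le C$.*

Appendix A.6 contains the proof.

## 5 Integration with Taylor Bounds

If $L$ is a Lipschitz constant of $\nabla^2f$ on $\mathcal B(x_c,r)$, Taylor's theorem bounds $f^*=\max_{\mathcal B(x_c,r)}f$ by the split-and-bound value of Entesari and Fazlyab (2026),
$$\bar f(L)=f(x_c)+\|\nabla f(x_c)\|r+\tfrac12\big(\lambda_{\max}(\nabla^2f(x_c))\big)_+r^2+\tfrac16Lr^3.$$

> **Algorithm 1** (Second-order bound with a local constant)
>
> **Input:** the network, $x_c$ and $r$.
> 1. Compute $G$, $T$, $\lambda$ and all $h_i,\nu_i$ at $x_c$.
> 2. Compute $\eta,\mu,\kappa,E$, then $p_i$ from (2) and $\bar L_3(r)$ from (3).
> 3. Set $L=\min\{\bar L_3(r),L_{\rm HiTaB}\}$.
>
> **Return:** $L$ and $\bar f(L)$.

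On a narrow network, (1) may be smaller than (3). Step 3 ensures that the result is never worse than with (1). For a box, one computes $L$ on the circumscribed ball, and it remains valid on every sub-box created by branching.

**Corollary 7.** *For Gaussian networks and $r=o(\sqrt N)$, with high probability, Algorithm 1 satisfies*
$$0\le\bar f(L)-f^*\le C\,\frac{(r^2+r^3)\sqrt{\log N}+r^4}{\sqrt N}.$$
*With any global constant in place of $L$, the gap is at least $cr^3$. With $L_{\rm HiTaB}$, it is at least $cN^{H/2}r^3$.*

The proof is in Appendix A.7. In particular, the gap of Algorithm 1 vanishes without branching whenever $r=o(N^{1/8})$.

## 6 Conclusion

We replaced the layerwise recursion for the Hessian Lipschitz constant by a local certificate whose leading term comes from a single neuron. It is sound for every smooth network. On Gaussian networks it is asymptotically exact at all radii $o(\sqrt N)$, so no sound method can improve its leading term there.

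**Limitations and Future Work.** The results are theoretical, and we report no experiments. The error constants can grow exponentially with the depth, and at bounded radii the relative error in Theorem 6 decays only like $1/\sqrt{\log N}$. Delocalization forces the input dimension to be at least proportional to the width, so wide controllers with few inputs are covered by Theorem 2 alone. For radii of order $\sqrt N$ and above, we prove only a constant factor. Tight certificates in these last two regimes remain open.

## Appendix A: Proofs

### A.1 Proof of Proposition 1

Let $\Delta=z(x)-z$ and $\theta_j=\min(1,|\Delta_j|)$, so that $\|\theta\|\le\|\Delta\|\le\bar Gr$. Put
$$d=\sigma'(z(x))-\sigma'(z),\quad R_0=\sigma(z(x))-\sigma(z)-S\Delta,\quad R_1=d-\sigma''(z)\circ\Delta.$$
Entrywise, $|d|\le\min(2s_1,s_2|\Delta|)$ and $|R_m|\le\min(2s_{m+1}|\Delta|,\,s_{m+2}\Delta^2/2)$ for $m=0,1$. Hence $|d|\le s\theta$ and $|R_m|\le s\,\theta\circ|\Delta|$. For every vector $v$, this gives
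$$\|d\circ v\|\le s[v],\qquad|v^\top R_m|\le s\bar Gr[v].\tag{4}$$

At every point, $G=U+VSG$, $T=V+VST$ and $\lambda=w+V^\top S\lambda$. Subtract these identities at $x$ and $x_c$. Using also $T^\top=(I-V^\top S)^{-1}V^\top$, we get
$$
\begin{aligned}
G(x)-G&=T\,\mathrm{Diag}(d)\,G(x),\\
T(x)-T&=T(x)\,\mathrm{Diag}(d)\,T,\\
\lambda(x)-\lambda&=T(x)^\top(d\circ\lambda).
\end{aligned}\tag{5}
$$
By (4),
$$\|g_i(x)-g_i\|\le\eta,\qquad\|t_i(x)-t_i\|\le\tau,\qquad\|\lambda(x)-\lambda\|\le\bar T\ell.\tag{6}$$
The first inequality, together with $\|g_i(\cdot)\|\le\bar G$, gives the bound $\mu$. Integrated from $x_c$ to $x$, it gives the bound on $z_i(x)$. The bound $\kappa$ follows from (6) and
$$\lambda(x)\circ t_i(x)=\lambda\circ t_i+(\lambda(x)-\lambda)\circ t_i+\lambda(x)\circ(t_i(x)-t_i).$$

Finally, $\Delta=U\delta+V(S\Delta+R_0)$, so $\Delta=G\delta+TR_0$. Substituting into the last line of (5) yields
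$$\lambda_i(x)-\lambda_i=h_i^\top\delta+\nu_i^\top R_0+(\lambda\circ t_i)^\top R_1+(t_i(x)-t_i)^\top(d\circ\lambda).\tag{7}$$
By (4) and (6), the last three terms sum to at most $E$ in absolute value. ∎

### A.2 Proof of Theorem 2

Assume first that $\sigma\in C^k$. Fix $x$ in the ball and a unit vector $u$. Let $z^{(m)}$ and $a^{(m)}$ be the $m$th derivatives of $z$ and $a=\sigma(z)$ at $x$ in direction $u$, and write $y=z^{(1)}=G(x)u$. For $m\ge2$, Faà di Bruno's formula reads
$$a^{(m)}=S(x)z^{(m)}+q_m,\qquad q_m=\sum_{\pi:\,|\pi|\ge2}\sigma^{(|\pi|)}(z(x))\circ\prod_{B\in\pi}z^{(|B|)},$$
with entrywise products. Since $z^{(m)}=Va^{(m)}$, solving gives
$$z^{(m)}=T(x)q_m,\qquad D^mf(x)[u,\dots,u]=\lambda(x)^\top q_m.\tag{8}$$

**Mixed terms.** The $\ell_1$ norm of an entrywise product of two or more vectors is at most the product of their Euclidean norms. By induction, $\|q_m\|_1\le Q_m$ and $\|z^{(m)}\|\le\zeta_m$. For $m\ge2$, Proposition 1 then gives
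$$\|\lambda(x)\circ z^{(m)}\|\le\sum_i|(q_m)_i|\,\|\lambda(x)\circ t_i(x)\|\le\kappa Q_m.$$
Each partition in $q_k$, except the partition into singletons, has a block $B_0$ with $|B_0|\ge2$ and at least one other block. It contributes at most $s_{|\pi|}\kappa Q_{|B_0|}\prod_{B\ne B_0}\zeta_{|B|}$ to $|\lambda(x)^\top q_k|$. Writing $A_i(x)=\lambda_i(x)\sigma^{(k)}(z_i(x))$, we obtain
$$\Big|D^kf(x)[u,\dots,u]-\sum_iA_i(x)y_i^k\Big|\le C_k\kappa.\tag{9}$$

**Leading term.** Proposition 1 and (2) give $|A_i(x)|\le p_i$. Let
$$X=\sum_ip_i|y_i|^k,\qquad v_i=p_i|y_i|^{k-1}\operatorname{sign}(y_i),$$
and let $P_1,P_2$ be the first two terms of (3). Since $X=u^\top\sum_iv_ig_i(x)$,
$$X^2\le\Big\|\sum_iv_ig_i(x)\Big\|^2\le\sum_iv_i^2\|g_i(x)\|^2+\mu\|v\|_1^2.$$
We have $|y_i|\le\|g_i(x)\|\le\|g_i\|+\eta$, so $v_i^2\|g_i(x)\|^2\le P_1p_i|y_i|^k$. As $k-1\ge2$, we also have $\|v\|_1\le\bar G^{k-1}\max_ip_i$. Thus $X^2\le P_1X+P_2^2$, which implies $X\le P_1+P_2$. With (9), this gives $|D^kf(x)[u,\dots,u]|\le\bar L_k(r)$.

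The operator norm of a symmetric multilinear form on a Euclidean space is attained with all arguments equal (Banach, 1938). Hence $\|D^kf\|\le\bar L_k(r)$ on the ball, and integration along segments proves (3).

**Lipschitz $\sigma^{(k-1)}$.** Consider a segment in the ball with direction $u$. It splits into finitely many pieces on each of which every $g_i^\top\delta$ stays in one interval of (2). The computation above holds almost everywhere on each piece, with $\sigma^{(k)}(z_i(x))y_i$ replaced by the derivative of $\sigma^{(k-1)}(z_i(\cdot))$ along the segment. That derivative is at most $|y_i|$ times the corresponding value of $\Sigma$ in absolute value. So $D^{k-1}f[u,\dots,u]$ is $\bar L_k(r)$-Lipschitz along the segment.

Convolving $f$ with a smooth probability kernel of small support preserves this property on a slightly smaller ball. Banach's theorem applies to the convolution, and shrinking the support gives (3) because $f\in C^{k-1}$. ∎

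### A.3 Proof of Theorem 3

Write $\mathcal E=N^{-1/2}+\varepsilon^{4/3}$ and $P=\max_ip_i\|g_i\|^k$.

**Size of the errors.** The vectors $\theta$ in the definition of $[\cdot]$ satisfy $\|\theta\|_3\le(\bar Gr)^{2/3}$ and $\|\theta\|_6\le(\bar Gr)^{1/3}$. By Hölder's inequality,
$$[v]\le Cr^{2/3}\|v\|_6,\qquad[v]\le Cr^{1/3}\|v\|_3,\qquad\|\lambda\circ t_i\|_3\le K^2N^{-2/3}.$$
The last bound implies that $\|\lambda\circ t_i\|$, $\|\phi_i\|$ and $\|h_i\|$ are at most $CN^{-1/2}$. Using $\|\cdot\|_\infty\le\|\cdot\|_6$ and $\varepsilon^{2/3}N^{-1/3}\le\mathcal E$, we get
$$\eta,\tau,\ell\le C\varepsilon^{2/3},\qquad E\le C\varepsilon^{4/3},\qquad\sqrt\mu\le C\omega,\qquad\kappa\le C\mathcal E.$$
The same estimates hold at radius $2r$. Since $\|g_i\|\ge1/K$,
$$P\le\bar L_k(r)\le(1+C\omega)P+C\mathcal E.\tag{10}$$

**A direction.** For $x\in\mathcal B(x_c,2r)$, let $A(x)=\max_j|A_j(x)|\|g_j\|^k$, attained at $j$. Take $u=g_j/\|g_j\|$ and $y=G(x)u$. By Proposition 1 and delocalization, $y_j\ge(1-C\omega)\|g_j\|$ and $|y_l|\le C\omega$ for $l\ne j$. Therefore
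$$\sum_{l\ne j}|A_l(x)||y_l|^k\le K^kA(x)\cdot C\omega\,\bar G^{k-1}.$$
Now (9), applied at radius $2r$, gives
$$\|D^kf(x)\|\ge(1-C\omega)A(x)-C\mathcal E.\tag{11}$$

**A point.** Let $i$ attain $P$. By (2), there are $\delta$ with $\|\delta\|\le r$ and $t\in\mathbb R$ such that
$$p_i\le|\sigma^{(k)}(t)|\big(|\lambda_i+h_i^\top\delta|+E\big),\qquad|t-z_i-g_i^\top\delta|\le\eta r+2r\|g_i\|/N.$$
Let $x_\xi=x_c+\delta+\xi g_i/\|g_i\|$ for $|\xi|\le r$. Proposition 1 at radius $2r$ shows that
$$\big|z_i(x_\xi)-t-\xi\|g_i\|\big|\le C(\varepsilon^{2/3}+1/N)r.$$
If $c$ is small, the intermediate value theorem gives $\xi$ with
$$z_i(x_\xi)=t,\qquad|\xi|\le CK(\varepsilon^{2/3}+1/N)r\le r.$$
At this point,
$$|\lambda_i(x_\xi)|\ge|\lambda_i+h_i^\top\delta|-|\xi|\|h_i\|-C\varepsilon^{4/3}\ge|\lambda_i+h_i^\top\delta|-C\mathcal E.$$
Hence $A(x_\xi)\ge P-C\mathcal E$. As $\|x_\xi-x_c\|\le(1+C\omega)r$, inequality (11) yields
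$$L_k^*((1+C\omega)r)\ge(1-C\omega)P-C\mathcal E.$$
Combining this with (10) and Theorem 2 completes the proof. ∎

### A.4 Proof of Theorem 4

We use standard facts about Gaussian vectors (Boucheron et al., 2013; Vershynin, 2018). First, $\|W^I\|\le C$ and $\frac12\le\|w\|\le2$ with probability $1-e^{-cN}$. Second, a $1$-Lipschitz function of a standard Gaussian vector $\xi$ has variance at most $1$, and deviates from its mean by more than $t$ with probability at most $2e^{-t^2/2}$. Consequently, if $y=F\xi$, then with probability at least $1-N^{-4}$,
$$\big|\|y\|-\|F\|_F\big|\le C\|F\|\sqrt{\log N}.\tag{12}$$
If $y$ has at most $N$ coordinates, each of standard deviation at most $\varsigma$, then with the same probability,
$$\|y\|_\infty\le C\varsigma\sqrt{\log N},\qquad\|y\|_p\le C\varsigma N^{1/p}+C\|F\|\sqrt{\log N}\quad(p=3,6).\tag{13}$$
We apply these $O(N^2)$ times, always conditionally on parameters that determine $F$. All statements below hold with high probability, and all limits are in probability, uniformly over neurons.

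**Step 1: Forward pass.** Given the earlier layers, the entries of $z^I$ are independent $\mathcal N(0,\|a^{I-1}\|^2/N_{I-1}+\upsilon^2)$. By induction and the law of large numbers, this variance tends to that of $Z_I$, and the average of $\sigma'(z_j^I)^2$ tends to $\chi_I$. Each fixed nonempty open interval contains at least a constant fraction of the entries of $z^I$.

For $i$ in layer $I$, we have $g_i^\top=W^I_{i,:}Da^{I-1}$. By (12), $\|g_i\|^2=\|Da^{I-1}\|_F^2/N_{I-1}+o(1)$. The main term is $1$ for $I=1$, and otherwise it is the average of $\sigma'(z_j)^2\|g_j\|^2$ over layer $I-1$. Thus $\|g_i\|\to\gamma_I$.

**Step 2: Delocalization.** Each of the following is conditionally of the form $F\xi$ with $\|F\|\le CN^{-1/2}$:

- the vector $\lambda$, given the hidden layers;
- a row of $T=V(I+ST)$ in layer $J$, or the block of a column of $T$ in layer $J$, given the layers before $J$;
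- the number $g_i^\top g_j$, where $j\ne i$ lies in the layer of $i$ or an earlier one, given all parameters except the incoming weights of $i$.

By (13), their $\ell_6$ norms are at most $CN^{-1/3}$, and
$$\|\lambda\|_\infty,\ \max_{i,j}|T_{ij}|\le C\sqrt{\log N/N}.\tag{14}$$
Given the hidden layers, $\nu_i$, $h_i$ and $h_i^\top g_i$ are linear in $w$, with $\|F\|\le C\|t_i\|_\infty N^{-1/2}\le C\sqrt{\log N}/N$. The $l$th entry of $\nu_i$ is $(\sigma''(z)\circ t_i\circ t_l)^\top\lambda$. Its standard deviation is at most
$$CN^{-1/2}\|t_i\circ t_l\|\le CN^{-1/3}\|t_i\|_6\|t_l\|_6\le C/N.$$
Hence (13) gives
$$\|\nu_i\|_3\le CN^{-2/3},\qquad\|\nu_i\|_\infty\le C\sqrt{\log N}/N,\qquad|h_i^\top g_i|\le C\log N/N.\tag{15}$$
So the network is $K$-delocalized for a constant $K$.

**Step 3: The variance of $\lambda_i$ and the norm of $h_i$.** Fix $i$ in layer $I$. Let $v^I=e_i$ and $v^J(x)=\sigma'(z^J(x))\circ W^Jv^{J-1}(x)$ for $J>I$, and put $M^J=Dv^J(x_c)$. Identifying $w$ with its last block, we have $\lambda_i(x)=w^\top v^H(x)$ and $h_i=(M^H)^\top w$. Moreover, $M^I=0$ and
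$$M^J=\mathrm{Diag}\big(\sigma''(z^J)\circ W^Jv^{J-1}\big)Dz^J+\mathrm{Diag}(\sigma'(z^J))W^JM^{J-1}.\tag{16}$$
Since $W^Jv^{J-1}$ is a block of $t_i$, (14) gives $\|M^J\|\le C\sqrt{\log N/N}$. With $\Pi_J=\prod_{I<m\le J}\chi_m$, we claim that
$$\frac{N_I}{N_J}\|v^J\|^2\to\Pi_J,\qquad\frac{(a^J)^\top v^J}{\sqrt N}\to0,\qquad\frac{N_I}{N_J}\|M^J\|_F^2\to\Pi_J\sum_{I<m\le J}\frac{\gamma_m^2\psi_m}{\chi_m}.\tag{17}$$
This holds for $J=I$ because $|a_i|\le C\sqrt{\log N}$.

For $J>I$, condition on the layers before $J$ and set $Y=\sqrt{N_I}\,W^Jv^{J-1}$. The pairs $(z_j^J,Y_j)$ are independent, identically distributed and centered Gaussian. By induction, their covariance tends to $\mathrm{Diag}(\operatorname{Var}Z_J,\Pi_{J-1})$. Consider the five functions
$$\sigma'(z)^2Y^2,\qquad\sigma(z)\sigma'(z)Y,\qquad\sigma''(z)^2Y^2,\qquad\sigma'(z)\sigma''(z)Y,\qquad|Y|$$
of such a pair. They have bounded subexponential norms, and their means are continuous in the covariance. By Bernstein's inequality, their averages over $j$ are within $N^{-1/3}$ of their means, except with probability $Ce^{-cN^{1/3}}$. The first four averages therefore tend to $\Pi_J$, $0$, $\psi_J\Pi_{J-1}$ and $0$, and the fifth stays bounded. This proves the first two limits in (17).

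By (16), row $j$ of $\sqrt{N_I}M^J$ is the transpose of
$$\sigma''(z_j^J)Y_jg_j+\sigma'(z_j^J)u_j,\qquad\text{where }u_j^\top=\sqrt{N_I}\,W^J_{j,:}M^{J-1}.$$
By (12), $\|u_j\|^2=\frac{N_I}{N_{J-1}}\|M^{J-1}\|_F^2+o(1)$. Applying (12) to $g_j\pm u_j$ shows that $g_j^\top u_j$ is within $o(1)$ of a bounded number that does not depend on $j$. Now average the squared row norms. The cross term tends to zero, by the fourth and fifth averages above. What remains is
$$\psi_J\Pi_{J-1}\gamma_J^2+\chi_J\frac{N_I}{N_{J-1}}\|M^{J-1}\|_F^2+o(1),$$
which proves the third limit.

Let $h_i^\perp$ be the component of $h_i$ orthogonal to $g_i$. From (17) at $J=H$, (12) and (15),
$$N_I\operatorname{Var}(\lambda_i\mid\text{hidden layers})\to\alpha_I^2,\qquad\sqrt{N_I}\|h_i\|\to\alpha_I\beta_I,\qquad\sqrt{N_I}\|h_i^\perp\|\to\alpha_I\beta_I.\tag{18}$$

**Step 4: Extreme neurons.** Condition on the hidden layers. A union bound gives $|\lambda_i|\le(\alpha_I+o(1))\sqrt{2\log N/N_I}$ throughout layer $I$.

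For the converse, fix $\vartheta\in(0,1)$ and an open interval on which $|\sigma^{(k)}|\ge(1-\vartheta)s_k$. By Step 1, at least $c_\vartheta N$ neurons of layer $I$ have $z_i$ in this interval. The correlation matrix of their $\lambda_i$ has bounded spectral norm, so each row has at most $C/\vartheta^2$ entries above $\vartheta$. Greedy selection leaves $c'_\vartheta N$ neurons with pairwise correlations at most $\vartheta$.

Slepian's inequality states that lowering the correlations of standard Gaussians makes their maximum stochastically larger. The largest standardized $\lambda_i$ among the selected neurons thus dominates $\sqrt\vartheta\,\xi_0+\sqrt{1-\vartheta}\max_{1\le l\le c'_\vartheta N}\xi_l$, with independent standard normal $\xi_l$. Hence some $i$ in layer $I$ satisfies
$$|\sigma^{(k)}(z_i)|\ge(1-\vartheta)s_k,\qquad|\lambda_i|\ge(1-\vartheta)\alpha_I\sqrt{2\log N/N_I}.$$

**Step 5: Conclusion.** Definition (2), with $\delta$ parallel to $h_i^\perp$ for the lower bound, gives
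$$|\sigma^{(k)}(z_i)|\min\{\bar\lambda,\ |\lambda_i|+r\|h_i^\perp\|\}\le p_i\le s_k(|\lambda_i|+r\|h_i\|+E).\tag{19}$$
Let $\varepsilon\le\varepsilon_0$ for a small constant $\varepsilon_0$. Since $\bar\lambda\ge\frac12$, the minimum in (19) is its second argument. Since $\beta_1>0$, we have $\Phi_k(r)\asymp\sqrt{\log N/N}+\varepsilon$. Combine Steps 1 and 4 with (18), (19) and (10), and let $\vartheta\to0$. Uniformly in $\varepsilon\le\varepsilon_0$,
$$\bar L_k(r)=\big(1+o(1)+O(\varepsilon^{1/3})\big)\Phi_k(r).$$
Apply Theorem 3 at radius $r'=r/(1+C\omega)$. Its enlarged radius is at most $r$, and $\Phi_k(r')\ge\Phi_k(r)/(1+C\omega)$. So the same estimate holds for $L_k^*(r)$. This proves (i), and also (ii) for $\varepsilon\le\varepsilon_0$.

For larger $r$, monotonicity gives $L_k^*(r)\ge L_k^*(\varepsilon_0\sqrt N)\ge c$, while $\bar L_k(r)\le C$ as noted after Theorem 2. ∎

### A.5 Proof of Proposition 5

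The first claim is Theorem 4(ii) with $r=\infty$. For the second, with high probability every row of $W^1$ has norm at least $\frac12$, and $w$ and every row of every $W^I$ have $\ell_1$ norm at least $c\sqrt N$.

Since $L_{a^0}\ge1$, the first term of (1) gives $L_{\nabla^2a_j^1}\ge s_3/8$. Keeping only the last term of (1) in later layers gives $L_{\nabla^2a_j^I}\ge cN^{(I-1)/2}$. With or without merging the last two layers, $L_{\rm HiTaB}$ is a sum of nonnegative terms that includes
$$s_1\sum_{j,i}|w_j||W^H_{ji}|L_{\nabla^2a_i^{H-1}}\ge cN^{H/2}.\qquad∎$$

### A.6 Proof of Theorem 6

We work on the high-probability event of Appendix A.4. Tildes refer to a neighbor, evaluated at $x_c$.

**Delocalization.** Since $\|a^I\|\le C\sqrt N$ for $0\le I\le H$, induction over layers gives $\|\tilde z-z\|\le C\rho\sqrt N$. So $d=\sigma'(\tilde z)-\sigma'(z)$ has norm at most $C\rho\sqrt N$. Direct multiplication verifies
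$$
\begin{aligned}
\tilde T-T&=(I-VS)^{-1}(\tilde V-V)(I-\tilde S\tilde V)^{-1}+T\,\mathrm{Diag}(d)\,\tilde T,\\
(I-\tilde V^\top\tilde S)(\tilde\lambda-\lambda)&=\tilde w-w+(\tilde V-V)^\top S\lambda+\tilde V^\top(d\circ\lambda).
\end{aligned}
$$
The first identity and $G^\top y=U^\top(y+ST^\top y)$ show that, for every vector $y$,
$$\|(\tilde T-T)^\top y\|+\|(\tilde G-G)^\top y\|\le C\rho\big(\|y\|+\sqrt N\|T^\top y\|_\infty\big).\tag{20}$$
Exchanging the two networks in that identity gives $\|(\tilde T-T)y\|\le C\rho(\|y\|+\sqrt N\|Ty\|_\infty)$. Take $y=e_i$, and use (14) and the second identity. Then $\lambda$, each $g_i$, and each row and column of $T$ move by at most $C\rho\sqrt{\log N}=CN^{-1/3}$ in Euclidean norm. This gives every delocalization condition except the one on $\tilde\nu_i$.

For that one, we have
$$
\begin{aligned}
\|\tilde\phi_i-\phi_i\|&\le s_3\|\tilde z-z\|\|\lambda\|_\infty\|t_i\|_\infty+s_2\|\tilde\lambda-\lambda\|\|\tilde t_i\|_\infty+s_2\|\lambda\|_\infty\|\tilde t_i-t_i\|\\
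&\le CN^{-2/3}.
\end{aligned}
$$
By (15), the right side of (20) at $y=\phi_i$ is at most $CN^{-5/6}$. Therefore
$$\|\tilde\nu_i-\nu_i\|+\|\tilde h_i-h_i\|\le CN^{-2/3},\tag{21}$$
and the neighbor is $K$-delocalized for a constant $K$.

**Size of the certificate.** Choose $t_0\in\mathbb R$ and $\vartheta>0$ with $|\sigma^{(k)}|\ge s_k/2$ on $[t_0-2\vartheta,t_0+2\vartheta]$. Call neuron $i$ *good* if $|z_i-t_0|<\vartheta$. Each layer has at least $cN$ good neurons. Call $i$ *moved* if $|\tilde z_i-z_i|\ge\vartheta$ or $|\tilde w_i-w_i|\ge N^{-1/2}$. At most $C\rho^2N\le CN^{1/3}$ neurons are moved.

Given the hidden layers, the number of good neurons in layer $H$ with $|w_i|\ge\sqrt{\log N/N_H}$ is binomial with mean at least $c\sqrt{N/\log N}$. It exceeds $N^{2/5}$ on a high-probability event that does not depend on the neighbor. One of these neurons is not moved, and it has $|\tilde\lambda_i|=|\tilde w_i|\ge c\sqrt{\log N/N}$.

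Layer $1$ also contains a good neuron that is not moved. By (18), (21) and $\|\tilde g_i-g_i\|\le CN^{-1/3}$, it has $\|\tilde h_i^\perp\|\ge cN^{-1/2}$. Applying (19) to these two neurons shows that the neighbor's certificate satisfies
$$\bar L_k(r)\ge c\,(\sqrt{\log N}+r)/\sqrt N\qquad\text{for }\varepsilon\le1.\tag{22}$$

**Conclusion.** By (22), the additive error in Theorem 3 is at most
$$C\big(\varepsilon^{1/3}+(\sqrt{\log N}+r)^{-1}\big)\bar L_k(r).$$
For $\varepsilon\le\varepsilon_0$ small and $N$ large, it can be absorbed into $\bar L_k(r)$. The term $N^{-1/6}$ in $\omega$ is at most $\varepsilon^{1/3}$ if $r\ge1$, and at most $C/(\sqrt{\log N}+r)$ otherwise. This proves the first claim, and we may take $\varepsilon_0$ so small that $\omega'\le1$.

For $\varepsilon\ge\varepsilon_0$, the first claim at radius $\varepsilon_0\sqrt N/2$ and (22) give
$$L_k^*(r)\ge\tfrac12\bar L_k(\varepsilon_0\sqrt N/2)\ge c.$$
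The bound $\bar L_k(r)\le C$ was noted after Theorem 2. ∎

### A.7 Proof of Corollary 7

Choose $\delta$ with $\|\delta\|=r$ and $\nabla f(x_c)^\top\delta=\|\nabla f(x_c)\|r$. Taylor's theorem at $x_c+\delta$ gives
$$\bar f(L)-f^*\le\|\nabla^2f(x_c)\|r^2+\tfrac13Lr^3.$$
By (8) and (14), $\|\nabla^2f(x_c)\|\le Q_2\|\lambda\|_\infty\le C\sqrt{\log N/N}$. Theorem 4(ii) gives $L\le C(\sqrt{\log N}+r)/\sqrt N$, which proves the upper bound.

For a global constant $L'$, we have
$$\bar f(L')-f^*\ge\bar f(L')-\bar f(L)=(L'-L)r^3/6.$$
Since $L=o(1)$, Proposition 5 gives both lower bounds. ∎
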